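# Stable and Reproducible Equilibrium Selection in General-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The equilibria of a game can jump when the game is perturbed, so two training runs in the same environment may return incompatible policies. In single-agent problems, accepting an $\varepsilon$-approximate solution repairs this at polynomial cost. We determine the cost in general-sum Markov games of horizon $H$. Every rule that selects an $\varepsilon$-approximate Markov coarse correlated equilibrium (CCE) has Lipschitz constant at least $(c/\varepsilon)^H$, already on two-player turn-based games with $O(1/\varepsilon)$ states and actions. Regularized backward induction attains this exponent. The same phenomenon governs learning: players who train on separate data, without a shared seed, need $\widetilde\Theta_H(\varepsilon^{-2H})$ samples per state–action pair before their policies form an equilibrium together. A shared seed restores polynomial sample complexity, and we show that it must have about $\log_2 H$ bits or more. Finally, when the size of the game is fixed, a change of variables lowers the Lipschitz constant to the optimal order $1/\varepsilon$, with a prefactor that must be at least exponential in $H$.

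## 1 Introduction

Multi-agent reinforcement learning is usually formulated as a Markov game (Shapley 1953; Littman 1994), and its goal is an approximate Nash equilibrium or CCE. A general-sum game can have many such solutions. Any algorithm therefore also chooses among them, and sample complexity guarantees rarely say how this choice depends on the data.

**Stability matters.** Agents trained in separate runs often perform poorly when paired (Lanctot et al. 2017; Hu et al. 2020). Reproducibility asks that a second run on fresh data return nearly the same policy (Karbasi et al. 2023). Neural equilibrium solvers represent the map from games to equilibria by a continuous network (Marris et al. 2022). In each case one wants nearby games to receive nearby solutions.

**Approximation as a remedy.** Exact CCEs cannot be selected continuously (Xie et al. 2020). Neither can exact maximizers, but there the soft-max provides an $\varepsilon$-optimal choice with Lipschitz constant about $1/\varepsilon$. In a Markov decision process (MDP) this extends to long horizons, because a player who is nearly indifferent between two actions barely changes its own value by switching. In a general-sum game, the switch can change another player's value by a constant. Smoothing each stage separately then multiplies the Lipschitz constants. A global rule has far more freedom, since an equilibrium remains approximately valid throughout a neighborhood of polynomial radius. This leads to the question:

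> *Can approximate Markov equilibria of general-sum games be selected stably, and learned reproducibly, at a cost polynomial in the horizon?*

**Main contributions.**

- We answer the question negatively for every selection rule. The Lipschitz constant is $\Omega(2^H/\varepsilon)$ with two players, two states and three actions. It is at least $(c/\varepsilon)^H$ with $O(1/\varepsilon)$ states and actions, and we give a rule with the same exponent.
- We show that $2H$ is the optimal exponent of $1/\varepsilon$ for reproducible learning, and for cross-play in turn-based games. The lower bound extends to a tradeoff between samples and shared randomness.
- For each fixed game size, we construct a rule with Lipschitz constant $O(1/\varepsilon)$. The construction rests on a reparametrization lemma for definable maps.

## 2 Related work

### 2.1 Continuity of solution maps

Epasto et al. (2020) study the tradeoff between accuracy and smoothness for a single maximization. Kumabe and Yoshida (2023) develop Lipschitz algorithms for graph problems. In games, smoothing leads to quantal response equilibria (McKelvey and Palfrey 1998), and regularization supplies unique training targets for neural solvers (Marris et al. 2022).

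The closest work is Xie et al. (2020), who exhibit arbitrarily close matrix games whose exact CCE values differ by a constant. They avoid the difficulty by rounding payoffs before solving, a device that Zheng and Lin (2025) apply with $n$ players. That example does not constrain approximate equilibria, which do have a well-conditioned selection in one-shot games. We know of no earlier lower bound that grows exponentially with the horizon and applies to all approximate selection rules.

### 2.2 Replicability and coordination

Replicable algorithms use a shared seed to return identical outputs (Impagliazzo et al. 2022; Eaton et al. 2023). Dixon et al. (2023) and Chase, Moran and Yehudayoff (2023) give topological obstructions to exact agreement. Karbasi et al. (2023) ask only for nearby policies and obtain polynomial bounds in MDPs through the soft-max. Our results show that this relaxation remains achievable in general-sum games, at exponential cost. Our passage from learners to chains of equilibria uses the indistinguishability reasoning familiar from the electronic mail game (Rubinstein 1989).

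### 2.3 Complexity of Markov equilibria

Daskalakis, Golowich and Zhang (2023) and Jin, Muthukumar and Sidford (2023) encode circuits in turn-based games to prove that stationary equilibria are computationally hard. For recent computational results on correlated play, see Farina et al. (2026) and Anagnostides et al. (2026). Our instances also pass signals between players through values, but backward induction solves them in polynomial time. The growth of oscillations under composition is the mechanism of Telgarsky (2016). Here it must be forced on every approximate equilibrium, including those returned by discontinuous or randomized methods.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $[PV](s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}V(s')$. The point mass at $s$ is $\mathbf e_s$. Unmarked norms are sup norms, and $\log$ is the natural logarithm. The symbol $\widetilde\Theta_H$ hides constants and powers of logarithms that depend on $H$. Throughout, $\varepsilon\in(0,1)$.

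## 3 Preliminaries

### 3.1 General-sum Markov game

A *skeleton* specifies the players, a horizon $H\ge2$, a finite state set, and a finite action set for each player at each step and state. It has *size* $(n,S,A,H)$ if it has at most $n$ players, at most $S$ states, and at most $A\ge 2$ joint actions at each $(h,s)$. It is *turn-based* if at most one player has more than one action at each $(h,s)$.

A game $G=(r,P)$ on a skeleton consists of mean rewards $r_{i,h}(s,a)\in[0,1]$ and transitions $P_h(\cdot|s,a)$. All policies are Markov, so $\pi_h(s)$ is a distribution over joint actions. We use the distances
$$\rho(G,G')=\max\Big\{\|r-r'\|,\ \max_{h,s,a}\|P_h(\cdot|s,a)-P'_h(\cdot|s,a)\|_1\Big\},\qquad d(\pi,\pi')=\max_{h,s}\mathrm{TV}(\pi_h(s),\pi'_h(s)).$$

**Value functions and Bellman equations.** All values vanish at step $H+1$, and
$$Q^\pi_{i,h}=r_{i,h}+P_hV^\pi_{i,h+1},\qquad V^\pi_{i,h}(s)=\mathbb E_{a\sim\pi_h(s)}Q^\pi_{i,h}(s,a).$$
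The best-response value of player $i$ against $\pi$ is
$$V^\dagger_{i,h}(s)=\max_{b}\ \mathbb E_{a\sim\pi_h(s)}\big[r_{i,h}+P_hV^\dagger_{i,h+1}\big](s,b,a_{-i}).$$

**Definition 3.1.** A policy $\pi$ is an *$\varepsilon$-CCE* of $G$ if
$$\mathrm{gap}(G,\pi):=\max_{i,h,s}\big(V^\dagger_{i,h}(s)-V^\pi_{i,h}(s)\big)\le\varepsilon.$$

In a turn-based game every Markov policy is a product policy, so this is also the definition of a subgame-perfect $\varepsilon$-Nash equilibrium.

### 3.2 Selection rules and independent learners

**Definition 3.2.** An *$\varepsilon$-selection rule* maps every game on a skeleton to one of its $\varepsilon$-CCEs. For each skeleton, take the infimum of the Lipschitz constants of such rules with respect to $\rho$ and $d$. We write $L^\star(\varepsilon)$ for the maximum of this quantity over skeletons of size $(n,S,A,H)$.

For learning we use a generative model. One *sampling round* returns, for every $(h,s,a)$, an independent draw of the next state and of $[0,1]$-valued rewards. A *run* knows the skeleton, receives its own $N$ rounds, and may use private randomness. Runs do not communicate, but they may share a random seed with values in $[J]$. The case $J=1$ means that there is no shared seed.

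**Definition 3.3.** In each of the following tasks, the stated event must have probability at least $1-\delta$ for every game on the skeleton.

- *Reproducible learning.* Two runs each return an $\varepsilon$-CCE, and the two outputs are within distance $1/8$.
- *Cross-play*, for turn-based skeletons. Each player performs one run and returns its own policy. Together these policies form an $\varepsilon$-CCE.

In cross-play the players may use different algorithms, and no closeness of outputs is required.

## 4 Equilibrium selection in general-sum Markov games

### 4.1 Forced oscillation

We begin with the hardness result. All proofs are in Appendix B.

**Theorem 4.1 (Lower bound for every rule).** Let $M\ge1$ be an integer and let $\varepsilon\le 1/(3072M)$. There is a two-player turn-based skeleton with $M+1$ states, $2M+1$ actions and horizon $H$ with the following property. For every $\varepsilon$-selection rule $\Psi$, there are games $G,G'$ that differ in a single reward and satisfy
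$$\rho(G,G')\le\frac{64\,\varepsilon}{(2M)^{H-1}},\qquad d(\Psi(G),\Psi(G'))>\frac18 .$$
Hence $\Psi$ has Lipschitz constant at least $(2M)^{H-1}/(512\varepsilon)$. In particular, $L^\star(\varepsilon)\ge(3072\varepsilon)^{-H}$ whenever $n\ge2$ and $S,A\ge1/\varepsilon\ge3072$.

In the construction, the player who moves compares the best available continuation value with $M$ disjoint windows, one per state. The other player is paid in a state when this value lies in that state's window. One step earlier, the other player chooses which state to steer toward. It therefore faces the maximum of the $M$ window indicators. Averaging these indicators would shrink the signal by a factor $M$, whereas taking their maximum preserves it. Each sweep of the signal thus becomes $2M$ sweeps one step earlier.

The oscillations also constrain neural solvers, however large their weights are.

**Corollary 4.2 (Depth of neural solvers).** Take $M=1$. Suppose a ReLU network with $D$ hidden layers of width $W$, followed by an affine or soft-max output layer, computes an $\varepsilon$-selection rule on this skeleton. Then $D\log_2(W+1)\ge H-4$.

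### 4.2 Regularized backward induction

**The stage rule.** Consider a one-shot game with payoffs $Q=(Q_i)$. Its regret matrix is
$$B_{(i,b),a}=Q_i(b,a_{-i})-Q_i(a).$$
It has a row for each action $b$ of each player $i$ who has at least two actions, so it has at most $A$ rows. As in Hart and Schmeidler (1989), we view $B$ as a zero-sum game. Let $(p,\lambda)$ be the unique saddle point of
$$F(p,\lambda)=\lambda^\top Bp-\tau\,\mathrm{Ent}(p)+\tau\,\mathrm{Ent}(\lambda),\tag{1}$$
where the distribution $p$ minimizes, the distribution $\lambda$ maximizes, and $\mathrm{Ent}$ is Shannon entropy. Set $\mathrm{Soft}_\tau(Q)=p$. If there is only one joint action, $\mathrm{Soft}_\tau$ returns it.

> **Algorithm 1: the rule $\Psi_\varepsilon$**
> 1. Set $\tau=\varepsilon/(2H\log A)$ and $V_{i,H+1}=0$.
> 2. For $h=H,\dots,1$, and for all $i$ and $s$:
>    - set $Q_{i,h}=r_{i,h}+P_hV_{i,h+1}$;
>    - set $\pi_h(s)=\mathrm{Soft}_\tau\big((Q_{i,h}(s,\cdot))_i\big)$;
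>    - set $V_{i,h}(s)=\mathbb E_{a\sim\pi_h(s)}Q_{i,h}(s,a)$.
> 3. Return $\pi$.

**Using a shared seed.** Runs that share a seed can instead round their estimates to a common game. Algorithm 2 combines rounding before solving (Xie et al. 2020; Zheng and Lin 2025) with randomly shifted grids (Impagliazzo et al. 2022; Dixon et al. 2023). We include it for comparison with our lower bound.

> **Algorithm 2: rounding with seed $\omega\in[J]$**
> 1. Set $\gamma=\varepsilon/(2H^2S)$. Cut each coordinate axis of $(r,P)$ at the points $\gamma\mathbb Z+\omega\gamma/J$.
> 2. Find the half-open cell that contains the empirical game.
> 3. Return a predetermined exact CCE of a predetermined game in that cell.

## 5 Theoretical results

Let $\Gamma_\varepsilon=8H^2\log(A)/\varepsilon$.

**Theorem 5.1 (Upper bound).** On every skeleton, $\Psi_\varepsilon$ is an $\varepsilon$-selection rule with Lipschitz constant at most $\Gamma_\varepsilon^H$.

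Together with Theorem 4.1, this gives $L^\star(\varepsilon)=\widetilde\Theta_H(\varepsilon^{-H})$ for $n\ge 2$ and $S,A\ge1/\varepsilon\ge 3072$.

**The role of the game size.** The instances that force the exponent $H$ grow with $1/\varepsilon$. The next theorem shows that they have to grow.

**Theorem 5.2 (Games of fixed size).** For every $(n,S,A,H)$ there is a finite constant $C$ such that $L^\star(\varepsilon)\le C/\varepsilon$ for all $\varepsilon\in(0,1)$.

The rule in this theorem moves the input game by $O(\varepsilon)$ before applying Algorithm 1. The displacement widens the thin regions in which the output changes quickly. For $n,S\ge2$ and $A\ge3$, Theorem 4.1 shows that the order $1/\varepsilon$ is optimal and that $C$ is at least exponential in $H$.

**From stability to samples.** A randomized learner does not define a selection rule, and cross-play does not require nearby outputs. The obstruction nevertheless applies to both tasks.

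**Theorem 5.3 (Samples versus shared randomness).** Let $M\ge 1$, $\varepsilon\le1/(3072M)$, $\delta\le1/5$ and $1\le J\le H-1$. There is a two-player turn-based skeleton with $J(M+1)$ states and $2M+1$ actions on which reproducible learning and cross-play, with a seed in $[J]$, each require
$$N\ \ge\ \frac{(2M)^{2(H-1)/J}}{J\,(1600\,\varepsilon)^2}.$$
For $J=1$ and $M=\lfloor 1/(3072\varepsilon)\rfloor$, this gives $N\ge(3072\varepsilon)^{-2H}$.

**Theorem 5.4 (Sample upper bounds).**

1. Without a shared seed, both tasks are solved with $N=\lceil32H^2\,\Gamma_{\varepsilon/2}^{2H}\log(4n^2SAH/\delta)\rceil$.
2. Without a shared seed, reproducible learning is solved with $N\le C\varepsilon^{-2}\log(2/\delta)$, where $C$ depends only on $(n,S,A,H)$.
3. Let $m=HSA(S+n)$ and $J=\lceil 2m/\delta\rceil$. With a uniform seed in $[J]$, both tasks are solved with $N=\lceil 8J^2H^4S^2\varepsilon^{-2}\log(8nm/\delta)\rceil$.

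**Discussion of the bounds.** For $S,A\ge 1/\varepsilon$ and no shared seed, both tasks have complexity $\widetilde\Theta_H(\varepsilon^{-2H})$.

The bounds also determine the order of the seed length. Fix $\varepsilon=1/3072$ and $\delta=1/5$, and consider skeletons of size $(2,2H,3,H)$. Theorem 5.3 with $M=1$ gives
$$J\ge\min\Big\{H,\ \frac{2(H-1)}{\log_2(HN)}\Big\}.$$
Polynomial sample complexity therefore needs $\log_2H-O(\log\log H)$ shared bits, and $O(\log H)$ bits suffice by Theorem 5.4.

The lower bounds remain exponential if equilibrium is required only from an initial distribution (Remark B.2).

## 6 Conclusion

Approximation makes the selection of Markov CCEs continuous, but in general-sum games it cannot make the selection well conditioned. We found the optimal exponent of $1/\varepsilon$ for large games and for games of fixed size. We also showed that independent learners pay exponentially in the horizon unless they share a logarithmic number of random bits.

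Several questions remain. Our bounds for large games differ by a factor $O(H^2\log A)^H$. The constant in Theorem 5.2 is not explicit, and we do not know whether it can be taken to be $\mathrm{poly}(n,S,A,H)^H$. Our lower bounds concern worst-case games and Markov policies. Policies with memory may extract shared randomness from the trajectory, so they need a separate analysis.

## Appendix A. Summary of the bounds

The lower bounds below hold for small $\varepsilon$, with $c>0$ an absolute constant. Sample bounds are for $\delta=1/5$.

| Quantity | Regime | Lower bound | Upper bound |
|---|---|---|---|
| Lipschitz constant | $S,A\ge1/\varepsilon$ | $(c/\varepsilon)^H$ | $\Gamma_\varepsilon^H$ |
| Lipschitz constant | fixed size, $S\ge 2$, $A\ge 3$ | $c\,2^H/\varepsilon$ | $C(n,S,A,H)/\varepsilon$ |
| Rounds, both tasks | $S,A\ge1/\varepsilon$, no seed | $(c/\varepsilon)^{2H}$ | $\widetilde O(H^2\Gamma_{\varepsilon/2}^{2H})$ |
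| Rounds, reproducible learning | fixed size, $S\ge 2$, $A\ge 3$, no seed | $c\,4^H/\varepsilon^2$ | $C(n,S,A,H)/\varepsilon^2$ |

## Appendix B. Proofs of the main theorems

### B.1 Proof of Theorem 4.1

**Example B.1 (The hard games).** Put $w=1/(24M)$ and define thresholds
$$b_t=\tfrac13+(4t-2)w,\qquad t\in[2M].$$
Consecutive thresholds are $4w$ apart, with $b_1=\frac13+2w$ and $b_{2M}=\frac23-2w$. For $j\in[M]$, define costs
$$c_j(0)=0,\qquad c_j(1)=b_{2j-1},\qquad c_j(2)=b_{2j-1}+b_{2j}.$$

The states are $0,\dots,M$. Player 1 moves at odd steps and player 2 at even steps, while the other player *waits*. The mover has one action of *level* $0$, and an action $(\ell,y)$ for each level $\ell\in\{1,2\}$ and *target* $y\in[M]$. Let $\nu=\frac12\mathbf e_0+\frac12\mathrm{Unif}\{0,\dots,M\}$.

Put $\theta_\pm=\frac12\pm16\varepsilon$. For $\theta\in[\theta_-,\theta_+]$, the game $G_\theta$ is defined as follows.

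- At a step $h<H$ in state $0$, the mover receives $1$ and the waiting player receives $0$. The next state has law $\nu$.
- At a step $h<H$ in a state $j\ge1$, an action of level $\ell$ pays $1-c_j(\ell)/8$ to the mover and $\mathbf 1\{\ell=1\}$ to the waiting player. The next state has law $\nu+\frac\ell8(\mathbf e_y-\mathbf e_0)$, read as $\nu$ when $\ell=0$.
- At step $H$, the mover receives $\frac12$ and the waiting player receives $0$, with one exception. A designated action in state $1$ pays a Bernoulli$(\theta)$ reward to the mover and $1$ to the waiting player.

Given a policy, let $p_h(j)$ be the probability that the waiting player is paid at $(h,j)$.

**Remark B.2.** If $s_1\sim\nu$, then under any policy each state has probability at least $1/(2M+2)$ at each step. A player who switches to a best response from step $h$ onward gains
$$\sum_s\Pr(s_h=s)\,(V^\dagger_{i,h}-V^\pi_{i,h})(s),$$
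and every term is nonnegative. So a policy with Nash gap at most $\varepsilon/(2M+2)$ from $\nu$ is an $\varepsilon$-CCE in the sense of Definition 3.1. For $M=1$, the weaker requirement changes only constants.

A *chain of length $T$* is a sequence $(\theta^k,\pi^k)_{k=0}^T$ with three properties:

1. $\theta^0=\theta_-$ and $\theta^T=\theta_+$;
2. each $\pi^k$ is an $\varepsilon$-CCE of $G_{\theta^k}$;
3. for each $k\ge1$, either $d(\pi^{k-1},\pi^k)\le\frac18$, or one player has the same policy in $\pi^{k-1}$ and $\pi^k$.

The $\theta^k$ need not be monotone. We say that a real sequence has $K$ *swings* if there are $K+1$ increasing indices at which it is alternately at most $\frac13$ and at least $\frac23$, starting with either.

**Lemma B.3 (Chains are long).** Along any chain, $\max_jp_1(j)$ has $(2M)^{H-1}$ swings. In particular, $T\ge(2M)^{H-1}$.

The technical lemmas of this appendix are proved in Appendix C.

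*Proof of Theorem 4.1.* Split $[\theta_-,\theta_+]$ into $T=(2M)^{H-1}-1\ge\frac12(2M)^{H-1}$ equal intervals, and apply $\Psi$ at the endpoints. By Lemma B.3, the result is not a chain. Hence two consecutive policies are more than $\frac18$ apart. Their games are at distance $32\varepsilon/T\le64\varepsilon/(2M)^{H-1}$.

For the last claim, take $M=\lfloor1/(3072\varepsilon)\rfloor$, so that $2M\ge1/(3072\varepsilon)$. ∎

### B.2 Proof of Corollary 4.2

The network is continuous, so its outputs on a sufficiently fine increasing grid form a chain. By Lemma B.3, the set $\{\theta:p_1(1)>\frac12\}$ has at least $2^{H-2}$ connected components.

The input $G_\theta$ is affine in $\theta$. Each hidden layer splits an interval on which the previous layer is affine into at most $W+1$ such intervals. Thus there are at most $(W+1)^D$ intervals in total.

On each interval, $p_1(1)-\frac12$ is either affine or has the sign of a signed sum of three exponentials of affine functions. Such a function vanishes identically or has at most two zeros, by Rolle's theorem. Each interval therefore meets at most three components, which gives $3(W+1)^D\ge2^{H-2}$. ∎

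### B.3 Proof of Theorem 5.1

The *stage gap* of a distribution $p$ for payoffs $Q$ is $\max_{i,b}\mathbb E_{a\sim p}[Q_i(b,a_{-i})-Q_i(a)]$.

**Lemma B.4 (Error propagation).** Every distribution chosen by Algorithm 1 has stage gap at most $\varepsilon/H$. Suppose the algorithm computes $(Q,V,\pi)$ on $G$ and $(Q',V',\pi')$ on $G'$, and that
$$\max_{i,h}\big\|r'_{i,h}-r_{i,h}+(P'_h-P_h)V_{i,h+1}\big\|\le\zeta .$$
Then, for all $i,h,s$,
$$\|Q_{i,h}-Q'_{i,h}\|\le\Gamma_\varepsilon^{H-h}\zeta,\qquad \mathrm{TV}(\pi_h(s),\pi'_h(s))\le\frac{\Gamma_\varepsilon^{H-h+1}\zeta}{2H}.$$

*Proof of Theorem 5.1.* The functions $Q_{i,h}$ are the action values of the returned policy. That policy is therefore an $\varepsilon$-CCE by Lemma D.1. The Lipschitz bound follows from Lemma B.4 with $\zeta=H\rho(G,G')$. ∎

### B.4 Proof of Theorem 5.2

"Definable" means first-order definable, with real parameters, in the real field with exponentiation. The facts we use are listed in Lemma E.2.

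Call a collection $\mathcal F$ of maps on $\mathbb R^m$ *tame* if the maps
$$x\in[0,1]^m\mapsto f(z+x),\qquad f\in\mathcal F,\quad z\in\mathbb Z^m,$$
all belong to one definable family. The same then holds for boxes of any fixed size. Tameness is preserved by any fixed first-order construction that inspects a map only on a box of bounded size around the evaluation point. The construction may involve arbitrary real parameters.

**Lemma B.5 (Reparametrization).** Let $\mathcal F$ be a tame collection of Lipschitz maps $\mathbb R^m\to[0,1]^k$, with no common bound assumed on their Lipschitz constants. There is a constant $C$ such that, for every $f\in\mathcal F$ and $\eta>0$, some $C$-Lipschitz map $g$ satisfies
$$\forall y\ \exists x:\qquad\|x-y\|\le m,\qquad\|g(y)-f(x)\|\le m\eta .$$

*Proof of Theorem 5.2.* There are finitely many skeletons of a given size, so fix one. Implicit constants in this proof depend only on it. Games form a polytope $\mathcal G\subset\mathbb R^m$, and policies form a polytope $\Pi\subset[0,1]^k$.

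The saddle point of (1) is first-order definable, so $(\varepsilon,G)\mapsto\Psi_\varepsilon(G)$ is definable. Write $\mathrm{proj}$ for Euclidean projection. The maps
$$f_\varepsilon(x)=\Psi_\varepsilon(\mathrm{proj}_{\mathcal G}(\varepsilon x)),\qquad\varepsilon\in(0,1),$$
form a tame collection, and each is Lipschitz by Theorem 5.1. Apply Lemma B.5 with $\eta=\varepsilon$ to obtain $g_\varepsilon$, and set
$$\Psi'(G)=\mathrm{proj}_\Pi\big(g_\varepsilon(G/\varepsilon)\big).$$

This map is $O(1/\varepsilon)$-Lipschitz. For each $G$, the lemma gives a game $G'$ within $O(\varepsilon)$ of $G$ such that $\Psi'(G)$ is within $O(\varepsilon)$ of $\Psi_\varepsilon(G')$. By Lemma D.2, $\mathrm{gap}(G,\Psi'(G))=O(\varepsilon)$. Rescaling $\varepsilon$ by a constant finishes the proof. ∎

### B.5 Proof of Theorem 5.3

Take the disjoint union of $J$ copies of Example B.1, with parameter vector $\boldsymbol\theta\in[\theta_-,\theta_+]^J$. An $\varepsilon$-CCE of the union restricts to an $\varepsilon$-CCE of each copy.

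Put $x=(2M)^{(H-1)/J}\ge2$. Suppose that one of the two tasks is solved with $\sqrt{NJ}<x/(1600\varepsilon)$.

*Step 1: one seed works along a short path.* Place $\lfloor x\rfloor$ equally spaced points on each axis, including both endpoints. Since $\lfloor x\rfloor-1\ge x/3$, their spacing is at most $96\varepsilon/x$.

At each grid point, some seed value has conditional success probability at least $\frac45$. Label the point with such a value. By Lemma E.1, there is a label $\omega$ and a simple path $\boldsymbol\theta^0,\dots,\boldsymbol\theta^T$ with that label, along which coordinate $\omega$ goes from $\theta_-$ to $\theta_+$. Since the path is simple,
$$T<\lfloor x\rfloor^J\le(2M)^{H-1}.\tag{2}$$
Fix the seed to be $\omega$. The two runs are now independent. Let $\mu_k,\mu'_k$ be their output laws under $\boldsymbol\theta^k$.

*Step 2: neighbors are hard to distinguish.* The data of a run depend on $\boldsymbol\theta$ only through $NJ$ Bernoulli variables. On our interval, $\mathrm{KL}(\mathrm{Ber}(\theta)\|\mathrm{Ber}(\theta'))\le5(\theta-\theta')^2$. Pinsker's inequality and data processing give
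$$\mathrm{TV}(\mu_k,\mu_{k+1}),\ \mathrm{TV}(\mu'_k,\mu'_{k+1})\ \le\ \sqrt{2.5NJ}\cdot\frac{96\varepsilon}{x}<\frac1{10}.$$

*Step 3: extracting a chain.* Call an output of either run *$k$-good* if, under $\boldsymbol\theta^k$, it succeeds with probability at least $\frac12$ when paired with a random output of the other run.

By Markov's inequality, each run under $\boldsymbol\theta^k$ is $k$-good with probability at least $\frac35$. By Step 2, for $k<T$, it is $(k+1)$-good with probability greater than $\frac12$. Every $k$-good output therefore has a successful partner at $\boldsymbol\theta^k$ that is $(k+1)$-good.

Start from a $0$-good output and choose such partners repeatedly. At $k=T$, choose any successful partner. This gives outputs $z_0,\dots,z_{T+1}$, alternating between the two runs, such that the pair $(z_k,z_{k+1})$ succeeds at $\boldsymbol\theta^k$.

For reproducible learning, set $\pi^k=z_k$. Consecutive policies are then within $\frac18$. For cross-play, let $\pi^k$ be the profile formed by $z_k$ and $z_{k+1}$. Consecutive profiles then share one player's policy. In both cases, restriction to copy $\omega$ gives a chain of length $T$. Together with (2), this contradicts Lemma B.3. ∎

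### B.6 Proof of Theorem 5.4

*Part 1.* Each run applies $\Psi_{\varepsilon/2}$ to its empirical game. Put $\Gamma=\Gamma_{\varepsilon/2}$ and $\zeta=\Gamma^{-H}/8$. Let $(Q,V,\pi)$ be computed on the true game.

The functions $V_{i,h}$ do not depend on the data. By Hoeffding's inequality and a union bound, the hypothesis of Lemma B.4 holds for all runs with probability at least $1-\delta$. Each output is then within $1/(16H)$ of $\pi$, so any two outputs are within $\frac18$.

Let $\tilde\pi$ be any policy that, at each $(h,s)$, copies one of the runs. This covers each individual output, and it covers the cross-play profile in a turn-based game. Action values depend only on the policy at steps $2,\dots,H$. Hence
$$\|Q^{\tilde\pi}_{i,h}-Q_{i,h}\|\le H\sum_{t=2}^H\frac{\Gamma^{H-t+1}\zeta}{2H}\le\Gamma^{H-1}\zeta .$$

Each run's estimated action values are thus within $2\Gamma^{H-1}\zeta$ of $Q^{\tilde\pi}$. The stage gaps of $\tilde\pi$ for $Q^{\tilde\pi}$ are therefore at most
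$$\frac{\varepsilon}{2H}+4\Gamma^{H-1}\zeta=\frac\varepsilon{2H}+\frac1{2\Gamma}\le\frac\varepsilon H .$$
By Lemma D.1, $\tilde\pi$ is an $\varepsilon$-CCE.

*Part 2.* Apply the rule of Theorem 5.2, with accuracy $\varepsilon/2$, to the empirical game. For any constant $c>0$, both empirical games are within $c\varepsilon$ of the truth with probability at least $1-\delta$ after $O(\varepsilon^{-2}\log(2/\delta))$ rounds. Choose $c$ small in terms of the size. Then the outputs are within $\frac18$ of each other, and both are $\varepsilon$-CCEs by Lemma D.2.

*Part 3.* Each run uses Algorithm 2. A game has at most $m$ coordinates. By Hoeffding's inequality, with probability at least $1-\delta/2$, every estimate in every run has error less than $\gamma/(2J)$.

An open interval of length $\gamma/J$ contains a cut point for at most one seed value. So, except with further probability $m/J\le\delta/2$, all runs find the cell of the true game. They then return the same exact CCE of a game within distance $S\gamma$ of the truth. By Lemma D.2, its gap is at most $2H^2S\gamma=\varepsilon$. ∎

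## Appendix C. Proofs of the technical lemmas

### C.1 Proof of Lemma B.3

*Step 1: the signal.* Fix $\theta$ and a policy. For $1\le h<H$, let $i$ be the mover at step $h$ and define
$$X_h=\max_{y\in[M]}\big(V^\dagger_{i,h+1}(y)-V^\dagger_{i,h+1}(0)\big).$$
Also set $X_0=\max_jp_1(j)$.

For $h\ge1$, the signal $X_h$ depends only on $\theta$ and on the policy of the player who waits at step $h$. Raising $\theta$ within $[\theta_-,\theta_+]$ raises each best-response value by between $0$ and $32\varepsilon$. Thus changing $\theta$ alone changes $X_h$ by at most $32\varepsilon\le w$.

Put $U_{h,j}(\ell)=\ell X_h-c_j(\ell)$. Suppose the mover takes an action of level $\ell$ at $(h,j)$ and then plays a best response. Its value is at most $V^\dagger_{i,h}(0)+U_{h,j}(\ell)/8$, with equality for the best target. Hence
$$V^\dagger_{i,h}(j)-V^\dagger_{i,h}(0)=\tfrac18\max_\ell U_{h,j}(\ell).\tag{3}$$

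We claim that
$$\max_jp_{h+1}(j)\le X_h\le\max_jp_{h+1}(j)+\tfrac18\qquad(0\le h<H).\tag{4}$$
For $h=0$ and $h=H-1$, the left inequality is an equality. For the other values of $h$, use backward induction. The mover $i$ at step $h$ waits at step $h+1$, so
$$V^\dagger_{i,h+1}(j)-V^\dagger_{i,h+1}(0)=p_{h+1}(j)+\mathbb E_{(\ell,y)\sim\pi_{h+1}(j)}\Big[\tfrac\ell8\big(V^\dagger_{i,h+2}(y)-V^\dagger_{i,h+2}(0)\big)\Big].$$
If $h+2=H$, the inner difference lies in $[0,16\varepsilon]$. Otherwise it lies in $[0,X_{h+2}/4]\subset[0,\frac9{32}]$, by (3) and the induction hypothesis. In both cases the expectation lies in $[0,\frac18]$, which proves (4).

*Step 2: equilibria respond to the signal.* Let the policy be an $\varepsilon$-CCE, and fix $1\le h<H$. Let $q_{2j-1}$ and $q_{2j}$ be the probabilities of $\ell\ge1$ and of $\ell=2$ at $(h,j)$. Then $p_h(j)=q_{2j-1}-q_{2j}$.

In a turn-based game $V^\pi\le V^\dagger$. The equilibrium condition at $(h,j)$ and (3) therefore give
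$$\mathbb E_{\ell}\Big[\max_{\ell'}U_{h,j}(\ell')-U_{h,j}(\ell)\Big]\le8\varepsilon .$$
So the levels that fall short of the maximum by at least $w$ have total probability at most $8\varepsilon/w\le\frac1{16}$.

The two increments of $U_{h,j}$ are $X_h-b_{2j-1}$ and $X_h-b_{2j}$, and the second is smaller. Hence, for all $t\in[2M]$,
$$X_h\le b_t-w\ \Rightarrow\ q_t\le\tfrac1{16},\qquad X_h\ge b_t+w\ \Rightarrow\ q_t\ge\tfrac{15}{16}.\tag{5}$$

For $t\in\{0,\dots,2M\}$, say that step $h$ is in *phase $t$* if $q_{t'}\ge\frac{13}{16}$ for all $t'\le t$ and $q_{t'}\le\frac1{16}$ for all $t'>t$. Distinct phases exclude each other. In an even phase, $p_h(j)\le\frac3{16}$ for every $j$. In phase $2j-1$, we have $p_h(j)\ge\frac34$. By (4),
$$\text{even phase}\ \Rightarrow\ X_{h-1}\le\tfrac13,\qquad\text{odd phase}\ \Rightarrow\ X_{h-1}\ge\tfrac23.\tag{6}$$

*Step 3: a chain cannot skip a phase.* Suppose that $X_h\le\frac13$ at index $k_0$ of a chain and $X_h\ge\frac23$ at a later index $k_{2M}$. By (5), these indices are in phases $0$ and $2M$.

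For $0<t<2M$, let $k^*$ be the first index after $k_0$ with $X_h\ge b_t+w$. By the definition of a chain, one of two cases holds at $k^*-1$ and $k^*$.

- *The step-$h$ distributions are within $\frac18$ in every state.* This includes the case in which the mover's policy is unchanged. By (5), $q_t\ge\frac{15}{16}$ at $k^*$, so $q_t\ge\frac{13}{16}$ at $k^*-1$. By (5) and the choice of $k^*$, we have $|X_h-b_t|<w$ at $k^*-1$. Applying (5) to the other thresholds shows that $k_t:=k^*-1$ is in phase $t$.
- *The waiting player's policy is unchanged.* Then $X_h$ changes by at most $w$. Hence $b_t+w\le X_h\le b_t+2w$ at $k^*$, and (5) shows that $k_t:=k^*$ is in phase $t$.

In both cases, $X_h\le b_t+2w$ at all indices from $k_0$ to $k_t$. By (5), none of these indices is in phase $t+1$. Therefore $k_0<k_1<\dots<k_{2M}$.

*Step 4: counting.* By (6), $X_{h-1}$ has $2M$ swings from $k_0$ to $k_{2M}$, and it is at most $\frac13$ at both ends. Reversing the order of the indices gives the same conclusion for a downward swing of $X_h$. These sequences concatenate, so $K$ swings of $X_h$ produce $2MK$ swings of $X_{h-1}$.

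Finally, $X_{H-1}=p_H(1)$. At $\theta_-$ the designated action loses $16\varepsilon$, so $p_H(1)\le\frac1{16}$. At $\theta_+$ every other action loses $16\varepsilon$, so $p_H(1)\ge\frac{15}{16}$. Thus $X_{H-1}$ has one swing, and $X_0$ has $(2M)^{H-1}$. ∎

### C.2 Proof of Lemma B.4

*Accuracy.* Let $p^\circ$ be a Nash equilibrium of the stage game, so that $Bp^\circ\le0$. For any distribution $\lambda^\circ$, the saddle inequalities give
$$(\lambda^\circ)^\top Bp-\tau\log A\le F(p,\lambda^\circ)\le F(p^\circ,\lambda)\le\tau\log A .$$
The stage gap is therefore at most $2\tau\log A=\varepsilon/H$.

*One stage.* The saddle point satisfies $p\propto\exp(-B^\top\lambda/\tau)$ and $\lambda\propto\exp(Bp/\tau)$. Let $(p',\lambda')$ be the saddle point for $B'$, and put $x=\|p-p'\|_1$ and $y=\|\lambda-\lambda'\|_1$. By Pinsker's inequality,
$$\begin{aligned}\tau(x^2+y^2)&\le\tau\langle\log p-\log p',p-p'\rangle+\tau\langle\log\lambda-\log\lambda',\lambda-\lambda'\rangle\\&=-\langle(B-B')^\top\lambda',p-p'\rangle+\langle(B-B')p',\lambda-\lambda'\rangle\\&\le2\|Q-Q'\|\,(x+y).\end{aligned}$$
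In the equality, the two terms $\pm(\lambda-\lambda')^\top B(p-p')$ cancel. Since $x^2+y^2\ge(x+y)^2/2$, we obtain
$$\mathrm{TV}(p,p')\le\frac2\tau\|Q-Q'\|=\frac{\Gamma_\varepsilon}{2H}\|Q-Q'\|.\tag{7}$$

*All stages.* Let $e_h=\max_i\|Q_{i,h}-Q'_{i,h}\|$. Action values lie in $[0,H]$, so (7) gives $\|V_{i,h}-V'_{i,h}\|\le(1+\Gamma_\varepsilon/2)e_h$. Also,
$$Q'_{i,h}-Q_{i,h}=\big[r'_{i,h}-r_{i,h}+(P'_h-P_h)V_{i,h+1}\big]+P'_h(V'_{i,h+1}-V_{i,h+1}).$$
Thus $e_H\le\zeta$ and $e_h\le\zeta+(1+\Gamma_\varepsilon/2)e_{h+1}$. As $\Gamma_\varepsilon\ge4$, induction gives $e_h\le\Gamma_\varepsilon^{H-h}\zeta$. The bound on the policies follows from (7). ∎

### C.3 Proof of Lemma B.5

We treat one coordinate at a time. Step 1 uses the curve of nearly largest derivative from Yomdin–Gromov parametrization (Gromov 1987; Pila and Wilkie 2006). That method produces many separate charts. Steps 2–4 produce a single change of variables that stays close to the identity.

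We prove the following by induction on $p=0,\dots,m$. There are a constant $L_p\ge1$ and a tame collection $\mathcal F_p$ of Lipschitz maps into $[0,1]^k$ such that:

- each $g\in\mathcal F_p$ is $L_p$-Lipschitz in its first $p$ coordinates;
- for all $f\in\mathcal F$ and $\eta>0$, some $g\in\mathcal F_p$ satisfies $\forall y\,\exists x:\ \|x-y\|\le p$ and $\|g(y)-f(x)\|\le p\eta$.

Take $\mathcal F_0=\mathcal F$ and $L_0=1$. For the inductive step, fix $g\in\mathcal F_p$ and $\eta>0$. Write points as $(u,t,v)\in\mathbb R^p\times\mathbb R\times\mathbb R^{m-p-1}$.

*Step 1: a local clock.* Fix $z\in\mathbb Z^p$, $j\in\mathbb Z$ and $v$. Consider $g(\cdot,\cdot,v)$ on the box $(z+(-2,2)^p)\times(j,j+1)$. After translation, all these restrictions lie in one definable family. We make the choices below once for that family.

Let $U$ be the open set on which the restriction is $C^1$. Its complement is null. Whenever the slice $U_t=\{u:(u,t)\in U\}$ is nonempty, definably choose $\xi(t)\in U_t$ with
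$$\|\partial_tg(\xi(t),t,v)\|\ge\tfrac12\sup_{u\in U_t}\|\partial_tg(u,t,v)\| .$$
The supremum is finite because $g$ is Lipschitz. For the remaining $t$, set $\xi(t)=z$. Define
$$\beta(t)=\big(g(\xi(t),t,v),\ L_p(\xi(t)-z)\big).$$

The components of $\beta$ are bounded by $2L_p$. After a uniformly bounded number of points are deleted, each component is $C^1$ and monotone on each remaining interval.

For $t\in[j,j+1]$, let $\chi_{z,j,v}(t)$ be twice the sum of the total variations of these components on $(j,t)$. This function is nondecreasing and vanishes at $j$. It is bounded by a constant $C_0$ that depends only on $\mathcal F_p$ and $L_p$. It is also uniformly definable, because partitions with boundedly many points suffice in the supremum that defines the variation.

By the chain rule, for almost every $t$,
$$\sup_{u\in U_t}\|\partial_tg(u,t,v)\|\le2\Big(\big\|\tfrac{d}{dt}g(\xi(t),t,v)\big\|+L_p\|\xi'(t)\|\Big)\le2\|\beta'(t)\|_1 .$$
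Integrate in $t$ for almost every $u$, and then use the continuity of $g$. For all $u\in z+[-2,2]^p$ and $j\le t\le t'\le j+1$, this gives
$$\|g(u,t',v)-g(u,t,v)\|\le\chi_{z,j,v}(t')-\chi_{z,j,v}(t).\tag{8}$$

*Step 2: a global clock.* Define
$$\Lambda_0(u,t,v)=\lfloor t\rfloor+\chi_{\lfloor u\rfloor,\lfloor t\rfloor,v}(t)/C_0 .$$
These functions form a tame collection, and $|\Lambda_0(u,t,v)-t|\le1$. Split $[t,t']$ at the integers and apply (8), using $\chi\le C_0$. For $t\le t'$ and $\|u'-u\|\le1$, we get
$$\Lambda_0(u',t',v)-\Lambda_0(u',t,v)\ge\|g(u,t',v)-g(u,t,v)\|/C_0 .\tag{9}$$

*Step 3: making the clock continuous.* For a parameter $R\ge2$, set
$$\Lambda_1(u,t,v)=\inf_{a,s,b}\Big\{\Lambda_0(u+a,t+s,v+b)+2\|a\|+(R+1)|s|+R\|b\|\Big\}.$$
The expression in braces is at least $t-1+2\|a\|+R|s|+R\|b\|$. At $(a,s,b)=0$ it is at most $t+1$. Thus $|\Lambda_1-t|\le1$, and the infimum can be restricted to
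$$\|a\|\le1,\qquad |s|\le 2/R,\qquad\|b\|\le2/R.$$
The functions $\Lambda_1$, over all $g$ and $R$, are therefore tame. Each is Lipschitz, $2$-Lipschitz in $u$, and nondecreasing in $t$.

Choose $R$ so large that $4\,\mathrm{Lip}(g)/R\le\eta$. Apply (9) for each fixed $(a,s,b)$ in the restricted range, and take infima. For $t\le t'$, this yields
$$C_0\big(\Lambda_1(u,t',v)-\Lambda_1(u,t,v)\big)\ge\|g(u,t',v)-g(u,t,v)\|-\eta .\tag{10}$$

*Step 4: changing variables.* Let $\Lambda=(t+\Lambda_1)/2$. It is Lipschitz, it is $1$-Lipschitz in $u$, and it increases in $t$ at rate at least $\frac12$. Hence
$$\Phi(u,t,v)=(u,\Lambda(u,t,v),v)$$
is a bijection of $\mathbb R^m$ with a Lipschitz inverse, and it moves each point by at most $\frac12$. The maps $\tilde g=g\circ\Phi^{-1}$ are Lipschitz and form a tame collection.

Let $\sigma=\Lambda(u,t,v)$ and $\sigma'=\Lambda(u',t',v)$. By (10),
$$\begin{aligned}\|\tilde g(u,\sigma,v)-\tilde g(u',\sigma',v)\|&\le\|g(u,t,v)-g(u,t',v)\|+L_p\|u-u'\|\\&\le2C_0|\Lambda(u,t,v)-\Lambda(u,t',v)|+\eta+L_p\|u-u'\|\\&\le L_{p+1}\|(u,\sigma)-(u',\sigma')\|+\eta,\end{aligned}$$
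where $L_{p+1}=L_p+4C_0$.

To remove the additive error, define componentwise
$$g^+(u,\sigma,v)=\inf_{u',\sigma'}\big\{\tilde g(u',\sigma',v)+L_{p+1}\|(u,\sigma)-(u',\sigma')\|\big\}.$$
This map takes values in $[0,1]^k$ and is within $\eta$ of $\tilde g$. It is Lipschitz, and it is $L_{p+1}$-Lipschitz in its first $p+1$ coordinates. Since $L_{p+1}\ge1$, the infimum can be restricted to distance at most $1$. The maps $g^+$, over all $g$ and $\eta$, therefore form a tame collection $\mathcal F_{p+1}$.

Passing from $g$ to $g^+$ adds at most $1$ to the displacement and at most $\eta$ to the error. This completes the induction. ∎

## Appendix D. Additional lemmas

**Lemma D.1.** If every $\pi_h(s)$ has stage gap at most $\varepsilon/H$ for the payoffs $(Q^\pi_{i,h}(s,\cdot))_i$, then $\pi$ is an $\varepsilon$-CCE.

*Proof.* The Bellman equations give
$$\max_s(V^\dagger_{i,h}-V^\pi_{i,h})(s)\le\varepsilon/H+\max_s(V^\dagger_{i,h+1}-V^\pi_{i,h+1})(s).$$
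Iterate backward from step $H$. ∎

**Lemma D.2.** For games and policies on the same skeleton,
$$|\mathrm{gap}(G,\pi)-\mathrm{gap}(G',\pi')|\le2H^2\big(\rho(G,G')+d(\pi,\pi')\big).$$

*Proof.* The recursions for $V^\pi$ and $V^\dagger$ are nonexpansive in the next value. At one step, changing the game contributes at most $H\rho(G,G')$, and changing the policy contributes at most $Hd(\pi,\pi')$. Sum over the $H$ steps of both recursions. ∎

## Appendix E. Auxiliary results

**Lemma E.1 (Hex theorem; Gale 1979).** Label each point of $[K]^J$ with an element of $[J]$. Then for some $\omega\in[J]$ there is a path of points labeled $\omega$ from the face $\{z_\omega=1\}$ to the face $\{z_\omega=K\}$, in which consecutive points differ by at most $1$ in every coordinate.

**Lemma E.2 (O-minimality; Wilkie 1996; van den Dries 1998).** The real field with exponentiation is o-minimal. In particular:

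1. From a definable family of nonempty sets, one can choose an element of each set as a definable function of the parameter.
2. A definable map on an open box is $C^1$ outside a relatively closed definable set of Lebesgue measure zero.
3. For a definable family of real functions on $(0,1)$, there is an integer $K$ such that each member is $C^1$ and monotone on every interval that remains after deleting at most $K$ suitable points.
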